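\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\pa}{\mathrm{pa}}

\title{A Short Proof that Discrete Max-Linear Bayesian Networks are Toric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a discrete max-linear Bayesian network, each variable is the maximum of its parents and of an independent innovation with finitely many states. Hollering and Sullivant proved that, in cumulative coordinates, the homogeneous vanishing ideal of this model is the toric ideal of a distributive lattice and is generated by the join-meet quadrics. We give a short, self-contained proof. Raising the innovations to a given state sets some cumulative coordinates to zero and fixes the others, and this determines the ideal by an induction on degree. The proof needs no change of parameters and does not assume Hibi's theorem.
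\end{abstract}

\maketitle

\section{Introduction}
Max-linear Bayesian networks were proposed in \cite{GK18} to describe how large values propagate along a directed acyclic graph. In the discrete version, due to Hollering and Sullivant \cite{HS21}, a vector $Z$ of independent $k$-state \emph{innovations} determines the observed vector $X$ by
\begin{equation}
\label{eqn:struct}
X_i = Z_i \vee \bigvee_{j \in \pa(i)} X_j .
\end{equation}
Here $\vee$ is the maximum and $\pa(i)$ is the set of parents of $i$. The main theorem of \cite{HS21} says that this model is the toric variety of a distributive lattice when it is written in the coordinates $q_g = \Pr(X \leq g)$. For $k=2$ the model is a conjunctive Bayesian network, and the theorem goes back to Beerenwinkel, Eriksson, and Sturmfels \cite{BES07}.

The proof in \cite{HS21} makes two changes of parameters, one linear and one monomial, to reach the monomial map studied by Hibi. It then takes the generators of the ideal from Hibi's theorem \cite{TH87}, as does the proof in \cite{BES07}. That theorem carries the hard inclusion, namely that the evident quadrics generate all the relations. Its usual proofs show that the monomials supported on chains of the lattice form a basis of the toric ring, using algebras with straightening laws or Gr\"obner bases; see \cite[Section 1.3]{VE14} and \cite[Theorem 10.1.3]{HH11}.

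In this note we read the generators directly from the model. If $g$ is a fixed state, then $Z \vee g$ is again a vector of independent innovations. Replacing $Z$ by $Z \vee g$ preserves $q_h$ for $h \geq g$ and makes all other $q_h$ zero. This splits any homogeneous relation into pieces which are themselves relations, and each piece is divisible by a variable modulo the quadrics. Cancelling that variable lowers the degree. No reparameterization, monomial basis, or term order is involved, and we do not need to know beforehand that the ideal is binomial. The same argument applies to Hibi's monomial map, which identifies the two ideals.

The coordinates $q_g$ and their product formula are taken from \cite{BES07, HS21}. The device of setting coordinates to zero, cancelling a variable, and inducting on degree is adapted from the classical proof that Hodge's standard monomials on the Grassmannian are linearly independent; see \cite{WH43} and \cite[Chapter 13]{CP07}. What we add is that the model itself supplies this operation, and that grouping monomials by their meet makes standard monomials unnecessary. None of the cited results is assumed in our proofs.

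Section 2 fixes notation. Section 3 describes the model in cumulative coordinates. Section 4 contains the induction and the proof of the theorem.

\section{Preliminaries}
This section sets up the combinatorial notation and defines the ideals that we will compare.

\subsection{Graphs and Posets}
Throughout, $\cd$ is a directed acyclic graph (DAG) on $\{1, \ldots, n\}$. The poset $\cd^\mathrm{tr}$ has $j \leq i$ when $j = i$ or a directed path leads from $j$ to $i$. The chain $1 < \cdots < k-1$ is written $\mathbf{k-1}$. Products of posets, and vectors in particular, are ordered coordinatewise. For a finite poset $P$, the downward closed subsets, or \emph{order ideals}, form a distributive lattice $J(P)$ under intersection and union. In any lattice, $\wedge$ is the meet and $\vee$ is the join.

\subsection{Ideals Associated to a Lattice}
\label{sec:ideals}
Let $L$ be a finite lattice. In the ring $\rr[q_g : g \in L]$ define
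\[
H_L = \langle q_g q_h - q_{g \wedge h} q_{g \vee h} : g, h \in L \mbox{ incomparable} \rangle .
\]
The displayed binomial is zero for comparable $g$ and $h$, so it lies in $H_L$ for every pair. For $M \subseteq \rr^L$, the \emph{homogeneous vanishing ideal} of $M$ is
\[
I(M) = \{ f : f(ta) = 0 \mbox{ for all } t \in \rr \mbox{ and } a \in M \}.
\]
Comparing powers of $t$ shows that $I(M)$ is spanned by the forms (homogeneous polynomials) that vanish on $M$.

The \emph{toric ideal of $J(P)$} is the kernel of the ring map $q_A \mapsto t x^A$, where $A \in J(P)$ and $x^A = \prod_{e \in A} x_e$. A real polynomial is zero exactly when it vanishes everywhere, so this kernel is $I(T_P)$, where
\[
T_P = \{ (x^A)_{A \in J(P)} : x \in \rr^P \}.
\]

\section{Discrete Max-Linear Models in Cumulative Coordinates}
Here we define the model, match its states with order ideals, and compute its distribution function.

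Let $Z_1, \ldots, Z_n$ be independent random variables with values in $\{0, \ldots, k-1\}$, and define $X$ by Equation \ref{eqn:struct}. Then $X$ takes values in
\[
\cg = \{ g \in \{0, \ldots, k-1\}^n : g_j \leq g_i \mbox{ for all } i \mbox{ and all } j \in \pa(i) \},
\]
which is a lattice under coordinatewise minimum and maximum. The $k$-state \emph{discrete max-linear Bayesian network} (D-MLBN) on $\cd$ is the set of vectors $(p_g)_{g \in \cg}$ with $p_g = \Pr(X = g)$ that arise as the distributions of the $Z_i$ vary freely.

The states correspond to the order ideals of $P = \cd^\mathrm{tr} \times \mathbf{k-1}$ in a standard way \cite[Proposition 3.5.1]{RS12}, which we verify. For $g \in \{0, \ldots, k-1\}^n$ put
\[
\tilde{g} = \{ (i, r) \in P : r \leq k-1-g_i \}.
\]
Each subset of $P$ that is closed under decreasing $r$ has this form for exactly one $g$. It is also closed under replacing $i$ by a parent $j$ exactly when $g_j \leq g_i$. Hence $g \mapsto \tilde{g}$ is a bijection $\cg \to J(P)$. It takes meets to unions and joins to intersections, and $h \geq g$ if and only if $\tilde{h} \subseteq \tilde{g}$. We identify $q_g$ with $q_{\tilde{g}}$, so that $T_P \subseteq \rr^\cg$.

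The \emph{cumulative coordinates} are
\[
q_g = \sum_{h \in \cg,\ h \leq g} p_h = \Pr(X \leq g), \qquad g \in \cg .
\]
This linear substitution is unitriangular, hence invertible. Let $M_\cd \subseteq \rr^\cg$ be the model written in these coordinates.

\begin{lemma}
\label{lem:cdf}
For every $g \in \cg$ we have $q_g = \Pr(Z \leq g) = \prod_{i=1}^n \Pr(Z_i \leq g_i)$.
\end{lemma}
\begin{proof}
Since $Z \leq X$, the event $X \leq g$ implies $Z \leq g$. Conversely, suppose $Z \leq g$ and go through the vertices with parents before children. If $X_j \leq g_j$ for all $j \in \pa(i)$, then every term on the right of Equation \ref{eqn:struct} is at most $g_i$, so $X_i \leq g_i$. Thus the two events coincide. The second equality is independence.
\end{proof}

A small example shows the operation on which the proof rests.

\begin{ex}
\label{ex:fork}
Let $\cd$ have edges $1 \to 2$ and $1 \to 3$, let $k = 2$, and put $s_i = \Pr(Z_i = 0)$. Then
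\[
(q_{000},\, q_{001},\, q_{010},\, q_{011},\, q_{111}) = (s_1s_2s_3,\ s_1s_2,\ s_1s_3,\ s_1,\ 1).
\]
Replacing $Z$ by $Z \vee (0,0,1)$ makes $s_3 = 0$ and gives the point $(0,\, s_1s_2,\, 0,\, s_1,\, 1)$. The coordinates indexed by states $h \geq (0,0,1)$ are unchanged and the others have become zero.
\end{ex}

\section{The Vanishing Ideal of the D-MLBN Model}
We now compute $I(M_\cd)$. By definition this is the ideal of the model after its parameterization is homogenized by a factor $t$ and written in cumulative coordinates, which is the ideal considered in \cite{HS21}.

For $a \in \rr^L$ and $g \in L$, let the \emph{truncation} $a^{\geq g}$ be the vector obtained from $a$ by replacing $a_h$ with $0$ for every $h \not\geq g$.

\begin{lemma}
\label{lem:trunc}
Let $L$ be a finite lattice and let $M \subseteq \rr^L$ be a nonempty set such that
\begin{enumerate}
\item[(a)] $H_L$ vanishes on $M$;
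\item[(b)] every truncation of a point of $M$ lies in $M$;
\item[(c)] the points of $M$ with no zero coordinate are dense in $M$.
\end{enumerate}
Then $I(M) = H_L$.
\end{lemma}
\begin{proof}
By (a), it suffices to show that a form $f$ of degree $d$ that vanishes on $M$ lies in $H_L$. We use induction on $d$. If $d = 0$ then $f = 0$. Otherwise write $f = \sum_{g \in L} f_g$, where $f_g$ collects the terms whose monomial $q_{h_1} \cdots q_{h_d}$ has $h_1 \wedge \cdots \wedge h_d = g$.

The indices of a monomial are all $\geq g$ exactly when their meet is $\geq g$. So (b) gives
\[
\sum_{h \geq g} f_h(a) = f(a^{\geq g}) = 0 \qquad \mbox{for all } a \in M \mbox{ and } g \in L.
\]
Solving these equations from the top of $L$ downward shows that each $f_g$ vanishes on $M$.

In a monomial $q_{h_1} \cdots q_{h_d}$ of $f_g$, replace $q_{h_1} q_{h_2}$ by $q_{h_1 \wedge h_2} q_{h_1 \vee h_2}$, then treat $q_{h_1 \wedge h_2} q_{h_3}$ in the same way, and so on. After $d-1$ steps the factor $q_g$ is present. Hence $f_g \equiv q_g u_g \pmod{H_L}$ for a form $u_g$ of degree $d-1$. By (a), $q_g u_g$ vanishes on $M$, and by (c) so does $u_g$. By induction $u_g \in H_L$ for every $g$, and therefore $f \in H_L$.
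\end{proof}

The theorem of Hollering and Sullivant follows by checking these three conditions.

\begin{thm}[{\cite[Theorem 4.3]{HS21}}]
\label{thm:main}
Let $\cd$ be a DAG. In the coordinates $q_g = \sum_{h \leq g} p_h$, the homogeneous vanishing ideal of the $k$-state D-MLBN on $\cd$ is
\[
I(M_\cd) = \langle q_g q_h - q_{g \wedge h} q_{g \vee h} : g, h \in \cg \mbox{ incomparable} \rangle ,
\]
and it equals the toric ideal of the distributive lattice $J(\cd^\mathrm{tr} \times \mathbf{k-1})$.
\end{thm}
\begin{proof}
We apply Lemma \ref{lem:trunc} with $L = \cg$, first to $M_\cd$, whose points are given by Lemma \ref{lem:cdf}.
\begin{enumerate}
\item[(a)] The numbers $g_i \wedge h_i$ and $g_i \vee h_i$ are $g_i$ and $h_i$ in some order. So $q_g q_h$ and $q_{g \wedge h} q_{g \vee h}$ are products of the same factors.
\item[(b)] For $g \in \cg$, the variables $Z_i \vee g_i$ are independent with values in $\{0, \ldots, k-1\}$, so they define a point of $M_\cd$. Its coordinate $\Pr(Z \vee g \leq h)$ is $\Pr(Z \leq h)$ if $h \geq g$, and is $0$ otherwise.
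\item[(c)] If all the $Z_i$ have full support, then all the $q_g$ are positive. Such distributions are dense among all distributions, and the $q_g$ depend continuously on them.
\end{enumerate}
Hence $I(M_\cd) = H_\cg$.

The lemma also applies to $T_P$, where $P = \cd^\mathrm{tr} \times \mathbf{k-1}$. Condition (a) is the identity $x^A x^B = x^{A \cup B} x^{A \cap B}$. For (b), setting $x_e = 0$ for all $e \notin \tilde{g}$ preserves $x^{\tilde{h}}$ when $\tilde{h} \subseteq \tilde{g}$, that is when $h \geq g$, and makes it zero otherwise. For (c), the vectors $x$ with no zero entry are dense in $\rr^P$. Hence the toric ideal $I(T_P)$ equals $H_\cg$ as well.
\end{proof}

\begin{rmk}
To recover the ideal of the model before homogenization, add the generator $q_{\hat{1}} - 1 = \sum_g p_g - 1$, where $\hat{1} = (k-1, \ldots, k-1)$. Indeed, this polynomial vanishes on the model, and modulo it every polynomial is congruent to a form.
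\end{rmk}

Two examples close the note. The first traces one step of the induction. The second shows that the argument for the generators also covers models with edge weights.

\begin{ex}
Take the DAG of Example \ref{ex:fork} with $k = 3$. By Lemma \ref{lem:cdf}, the cubic
\[
f = q_{001} q_{012} q_{020} - q_{000} q_{011} q_{022}
\]
vanishes on the model. In both monomials the indices have meet $000$, so $f = f_{000}$. Since $q_{001} q_{020} \equiv q_{000} q_{021}$, we get
\[
f \equiv q_{000} \, ( q_{012} q_{021} - q_{011} q_{022} ) \pmod{H_\cg}.
\]
Cancelling $q_{000}$ leaves a relation of degree two, which is one of the generators.
\end{ex}

\begin{ex}
Let $Z_i$ take values in a finite chain $C_i$, and attach an order-preserving map $c_{ij} : C_j \to C_i$ to each edge $j \to i$. Consider the structural equations
\[
X_i = Z_i \vee \bigvee_{j \in \pa(i)} c_{ij}(X_j).
\]
The state space is now $\cg = \{ g \in \prod_i C_i : c_{ij}(g_j) \leq g_i \mbox{ for every edge } j \to i \}$. An order-preserving map between chains commutes with minimum and maximum, so $\cg$ is again closed under both. Lemma \ref{lem:cdf} still holds, because $X_j \leq g_j$ implies $c_{ij}(X_j) \leq c_{ij}(g_j) \leq g_i$. The verification of (a), (b), and (c) for the model is unchanged. So the homogeneous vanishing ideal in cumulative coordinates is $H_\cg$ here too.
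\end{ex}

\end{document}
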